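\documentclass{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Direct Proof of the Likelihood Characterisation for Bayesian Networks with Latent Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Zaffalon and Antonucci on Bayesian networks whose latent variables are the root nodes. The theorem says that (i) the likelihood of a dataset never exceeds the maximum likelihood of an associated \emph{empirical} network over the manifest variables; and that (ii) equality holds exactly when the original network reproduces the conditional frequencies of the empirical one. The proof splits a product of probability tables into two factors and then applies $\log t\leq t-1$. It needs no auxiliary variables, no positivity assumption and no earlier result on graphical models.
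\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
When all the variables of a Bayesian network are observed, relative frequencies maximise the likelihood \cite{koller2009}. With latent variables one usually resorts to iterative methods, and it is useful to have a certificate that their output is globally optimal. Zaffalon and Antonucci \cite[Thm.~1]{za2024} provide one for networks whose latent variables are the \emph{roots}, i.e., the nodes without parents. They add an auxiliary parent to each of the other, \emph{internal}, nodes so as to make it deterministic, and then invoke the theorem for deterministic networks \cite[Thm.~1]{zac2021,zacha2023}. That theorem rests in turn on a factorisation due to Tian and Pearl \cite{tian2002,tp2002}. In this note we prove the general theorem directly from the definition of a Bayesian network.

There are two simplifications. First, the passage through deterministic networks disappears, because the likelihood comparison of \cite{zac2021} can be made in the given network. Second, the factorisation is obtained without \emph{c-factors}, the functions that result from summing out the latent variables one component at a time. Tian and Pearl derive it, in a stronger form than is needed here, from a marginalisation lemma for these functions and an induction that computes all of them \cite[Lemmas~1 and~2, Cor.~1]{tp2002}. Sachs et al.\ \cite{sachs2026} obtain the underlying independence, for positive distributions, by dividing the c-factor decompositions of two nested marginals. It is also a consequence of Richardson's ordered local Markov property \cite{richardson2003}, and can be reached in that way through the theory of graphical separation. We read it off the original tables, \emph{before} any root is summed out, by placing a node and the roots of its component in a single group.

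The devices we use are classical. Discarding later nodes and recognising independence from a product form is the idea behind the moralisation criterion of Lauritzen et al.\ \cite{lauritzen1990}, and our use of $\log t\leq t-1$ is the textbook proof of Gibbs' inequality. Our contribution is only the shorter route to the theorem.

Sect.~\ref{sec:bn} proves the factorisation and Sect.~\ref{sec:lik} deduces the theorem. Sect.~\ref{sec:conc} concludes the note.

\section{Marginalising the Roots}\label{sec:bn}
All variables take finitely many values, and lower-case letters denote their states. States appearing in the same formula are understood to be consistent with each other. A \emph{Bayesian network} (BN) $B$ consists of a directed acyclic graph $\mathcal{G}$ and, for each node $X$ with parents $\mathrm{Pa}_X$, a \emph{conditional probability table} (CPT) $P(X|\mathrm{Pa}_X)$. Let $\bm{Y}$ be the roots of $\mathcal{G}$ and $\bm{Z}=(Z_1,\ldots,Z_m)$ the internal nodes, listed in any topological order, i.e., with parents before children. The joint \emph{probability mass function} (PMF) of $B$ is
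\begin{equation}\label{eq:joint}
P(\bm{y},\bm{z})=\prod_{Y\in\bm{Y}}P(y)\prod_{j=1}^{m}P(z_j|\mathrm{pa}_{Z_j})\,.
\end{equation}
Zero probabilities are allowed. A PMF conditional on an event of probability zero may be chosen arbitrarily.

Keep only the arcs of $\mathcal{G}$ that leave a root, and let $\bm{K}_i$ be the connected component of $Z_i$ in the resulting graph. The internal nodes of $\bm{K}_i$ form the \emph{c-component} of $Z_i$. As in \cite[Sect.~2.2]{zacha2023}, set
\[
\bm{W}_i:=\{Z_j:\ j<i,\text{ and $Z_j$ is in $\bm{K}_i$ or is a parent in $\mathcal{G}$ of a node of $\bm{K}_i$}\}\,.
\]

\begin{proposition}[Tian and Pearl]\label{prop:fact}
For each $\bm{z}$, we have $P(\bm{z})=\prod_{i=1}^m P(z_i|\bm{w}_i)$.
\end{proposition}

\begin{proof}
It is enough to show that, for each $i$,
\begin{equation}\label{eq:step}
P(z_1,\ldots,z_i)=P(z_i|\bm{w}_i)\,P(z_1,\ldots,z_{i-1})\,.
\end{equation}
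Fix $\bm{w}_i$ with $P(\bm{w}_i)>0$, as otherwise both sides vanish. Summing Eq.~\eqref{eq:joint} over $z_m,\ldots,z_{i+1}$, in this order, deletes those variables and their CPTs. Divide the remaining variables outside $\bm{W}_i$ into two groups: $\bm{S}$ consists of $Z_i$ and the roots in $\bm{K}_i$, and $\bm{R}$ of all the others.

No remaining CPT involves both groups. That of a node in $\bm{K}_i$ involves only $\bm{S}$ and $\bm{W}_i$, by the definitions of $\bm{K}_i$ and $\bm{W}_i$. That of a node outside $\bm{K}_i$ does not involve $\bm{S}$, because the children of a root lie in its component and the children of $Z_i$ have been deleted.

Hence $P(\bm{s},\bm{r},\bm{w}_i)=f(\bm{s})\,g(\bm{r})$, and we may rescale the two factors so that $f$ sums to one. Summing over $\bm{s}$ shows that $g(\bm{r})=P(\bm{r},\bm{w}_i)$, and summing over $\bm{r}$ then shows that $f(\bm{s})=P(\bm{s}|\bm{w}_i)$. Summing over the roots alone therefore gives Eq.~\eqref{eq:step}.
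\end{proof}

Fig.~\ref{fig:split} shows the two groups in a small network.

\begin{figure}[htp!]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,inner sep=1pt,minimum size=7mm}]
\node[v] (z1) at (0,0) {$Z_1$};
\node[v,fill=black!15] (z2) at (1.8,0) {$Z_2$};
\node[v,fill=black!15] (z3) at (3.6,0) {$Z_3$};
\node[v] (z4) at (5.4,0) {$Z_4$};
\node[v,dashed] (z5) at (7.2,0) {$Z_5$};
\node[v] (y1) at (0.9,1.2) {$Y_1$};
\node[v] (y2) at (4.5,-1.2) {$Y_2$};
\draw[->] (z1)--(z2);
\draw[->] (z2)--(z3);
\draw[->] (z3)--(z4);
\draw[->] (y1)--(z1);
\draw[->] (y1)--(z2);
\draw[->] (y2)--(z3);
\draw[->] (y2)--(z4);
\draw[->,dashed] (z4)--(z5);
\draw[->,dashed] (y1) to[bend left=12] (z5);
\end{tikzpicture}
\caption{The case $i=4$. Once $Z_5$ is deleted and $\bm{W}_4=\{Z_2,Z_3\}$ is fixed, no CPT links $\bm{S}=\{Y_2,Z_4\}$ with $\bm{R}=\{Y_1,Z_1\}$.}\label{fig:split}
\end{figure}

\section{Characterising the Likelihood}\label{sec:lik}
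Let $\mathcal{D}$ be a dataset of $N$ observations of $\bm{Z}$, with counts $n(\cdot)$. We put $\log 0:=-\infty$ and omit terms with zero count from all sums. The log-likelihood of $B$, and that of a BN over $\bm{Z}$ with parent sets $\bm{W}_i$ and CPT entries $\theta=(\theta_{z_i|\bm{w}_i})$, are respectively
\[
l(B):=\sum_{\bm{z}}n(\bm{z})\log P(\bm{z})\,,
\qquad
\lambda(\theta):=\sum_{\bm{z}}n(\bm{z})\sum_{i=1}^m\log\theta_{z_i|\bm{w}_i}\,.
\]
The second BN is called \emph{empirical} if
\begin{equation}\label{eq:freqs}
\theta_{z_i|\bm{w}_i}=\frac{n(z_i,\bm{w}_i)}{n(\bm{w}_i)}
\qquad\text{for all $i$, $z_i$ and $\bm{w}_i$ with $n(\bm{w}_i)>0$}\,.
\end{equation}
This condition fixes the value of $\lambda(\theta)$, which we denote by $\lambda^*$. The proof below also shows that $\lambda^*$ is the maximum of $\lambda$. The dataset is \emph{compatible} with $B$ if Eq.~\eqref{eq:freqs} holds for $\theta_{z_i|\bm{w}_i}=P(z_i|\bm{w}_i)$.

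\begin{theorem}[Zaffalon and Antonucci]\label{th:main}
For every $B$ and $\mathcal{D}$ we have $l(B)\leq\lambda^*$, with equality if and only if $\mathcal{D}$ is compatible with $B$.
\end{theorem}

\begin{proof}
For $t\geq0$ we have $\log t\leq t-1$, strictly unless $t=1$. Thus, for any CPTs $\theta$, summing over the triples $(i,z_i,\bm{w}_i)$ with $n(z_i,\bm{w}_i)>0$,
\[
\lambda(\theta)-\lambda^*
=\sum n(z_i,\bm{w}_i)\log\frac{n(\bm{w}_i)\,\theta_{z_i|\bm{w}_i}}{n(z_i,\bm{w}_i)}
\leq\sum n(\bm{w}_i)\,\theta_{z_i|\bm{w}_i}-\sum n(z_i,\bm{w}_i)
\leq mN-mN=0\,.
\]
If $\lambda(\theta)=\lambda^*$, every ratio inside the logarithm equals one. This gives Eq.~\eqref{eq:freqs} wherever $n(z_i,\bm{w}_i)>0$. For each observed $\bm{w}_i$ those entries already add up to one, so the others vanish and Eq.~\eqref{eq:freqs} holds in full. Conversely, Eq.~\eqref{eq:freqs} gives $\lambda(\theta)=\lambda^*$ by definition. Now take $\theta_{z_i|\bm{w}_i}:=P(z_i|\bm{w}_i)$, for which $\lambda(\theta)=l(B)$ by Prop.~\ref{prop:fact}.
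\end{proof}

The proof is now complete. The three comments below only relate our conventions to those of earlier work.

\emph{Null events.} Compatibility does not depend on how the conditional PMFs are chosen on null events. Under any choice it implies $l(B)=\lambda^*>-\infty$, so that every observed $\bm{w}_i$ has positive probability.

\emph{Joint form of compatibility.} In \cite{zac2021,zacha2023}, compatibility means that $P(\bm{Z})$ is the joint PMF of an empirical BN. The two notions agree. Ours implies theirs by Prop.~\ref{prop:fact}, while theirs gives $l(B)=\lambda^*$ and hence ours by Thm.~\ref{th:main}. The theorem for deterministic networks is thus a special case.

\emph{The parent sets.} In \cite{za2024}, the parent set of $Z$ is described by discarding $Z$ and its descendants, whereas we discard $Z$ and all later nodes. Call the former set $\bm{W}'_Z$. Whenever these sets define an acyclic graph, as they must for the empirical model to be a BN, they are an instance of ours. Indeed, number $\bm{Z}$ in a topological order of that graph. This order is also topological for $\mathcal{G}$, because $\bm{W}'_Z$ contains the internal parents of $Z$. The members of $\bm{W}'_{Z_i}$ precede $Z_i$, and no descendant of $Z_i$ does, whence $\bm{W}'_{Z_i}=\bm{W}_i$.

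If the sets $\bm{W}'_Z$ create a cycle, `descendants' has to be understood as `later nodes', which is the convention of \cite{zac2021,zacha2023}. For example, let $Z_1$ and $Z_2$ be two copies of a uniform Boolean root, and $\mathcal{D}=\{(0,0),(1,1)\}$. The literal reading would condition each of $Z_1$ and $Z_2$ on the other. The data would then be compatible with $B$ and $\lambda^*$ would be zero, although $l(B)=-2\log 2$.

\section{Conclusions}\label{sec:conc}
The likelihood characterisation of \cite{za2024} follows from one split of the CPTs and one elementary inequality, and determinism plays no part in either. Nor is it essential that the roots be categorical: if they have densities, the same proof applies with integrals in place of the sums over their states. In both cases, parameters whose log-likelihood reaches $\lambda^*$ are certified to be globally optimal.

\end{document}
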